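# Variable selection with Hamming loss: the price of robustness to dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable selection under expected Hamming loss for at most $s$-sparse vectors in $\mathbb R^d$ with nonzero entries of size at least $a$, observed with standard Gaussian errors. Call a selector robust if its risk under pure noise tends to 0 uniformly over all joint laws with standard Gaussian marginals. We show that, if $s\to\infty$ and $a\le\sqrt{2\log(ds)}-\sqrt{2\log s}$, no robust selector is asymptotically better than the empty one, even when the noise is independent. Conversely, an explicit robust selector, free of $a$ and $s$, achieves almost full recovery under independence once $a$ exceeds this value by a fixed margin and $a-\sqrt{2\log(d/s)}\to\infty$. The new boundary lies above the classical one exactly when $s>d^{4/5}$. If robustness is required only against jointly Gaussian noise, $a$ must still be at least of order $\sqrt{\log s}$. In that setting, for $\sqrt d\le s\le d/2$, the new boundary remains a lower bound for monotone selectors, and for all selectors if each independent error may be perturbed by an arbitrarily small fixed amount.

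## 1. Introduction

A selector that adapts to unknown sparsity lowers its threshold when it sees many moderately large observations. With independent errors, such a cluster is reliable evidence of a signal. With dependent errors, it can be a rare fluctuation of the noise, and the expected Hamming loss charges for every variable selected on that rare event. This paper quantifies the conflict.

We observe
$$X_j=\theta_j+\xi_j,\qquad j=1,\dots,d,$$
where the known noise level has been scaled to 1. We consider three classes of laws for $\xi$:

- $\mathcal I$ consists of the single law $\mathcal N(0,I_d)$;
- $\mathcal G$ consists of all centered Gaussian laws with unit variances;
- $\mathcal A$ consists of all laws with $\mathcal N(0,1)$ marginals.

Let $\Theta_d(s,a)$ be the set of vectors with at most $s$ nonzero components, each at least $a>0$ in absolute value. Let $\Theta_d^+(s,a)$ be its subset of nonnegative vectors. A selector is a measurable function $\hat\eta(X)\in\{0,1\}^d$ that estimates $\eta=(I(\theta_j\neq0))_{j\le d}$. With $|\cdot|$ denoting the $\ell_1$ norm, put
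$$R(\hat\eta,\Theta,\mathcal C)=\sup_{\theta\in\Theta}\ \sup_{{\rm law}(\xi)\in\mathcal C}\mathbf E|\hat\eta-\eta|,\qquad R_0(\hat\eta,\mathcal C)=R(\hat\eta,\{0\},\mathcal C).$$
All limits are taken as $d\to\infty$, with $s$, $a$ and the selector depending on $d$. *Almost full recovery* means that $R/s\to0$. We state lower bounds for $\Theta_d^+(s,a)$, so they also hold for $\Theta_d(s,a)$.

Butucea, Ndaoud, Stepanova and Tsybakov [6] showed that, for independent noise with $s\to\infty$ and $s/d\to0$, almost full recovery is possible if and only if $a-a_1(s)\to\infty$, where
$$a_1(s)=\sqrt{2\log(d/s)}.$$
They extended their results in two directions. Their bounds for known $(s,a)$ remain valid under dependence [6, Theorem 3.1]. Under independence, almost full recovery is possible without knowing $(s,a)$, at nearly the same signal strength [6, Theorem 5.2]. Later work on independent observations found the exact minimax selector for exactly $s$-sparse vectors [5], and adaptive procedures attaining the limiting risk when $a-a_1(s)$ is constant [1, 10].

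We ask how far the two extensions can be combined. The direct combination fails for a simple reason: a selector with bounded risk under pure noise from $\mathcal G$ needs $a-\sqrt{2\log d}\to\infty$ for almost full recovery under $\mathcal G$, whatever $s$ is (Theorem 2.2). We therefore ask for recovery only when the noise is independent, and for *robustness*, meaning $R_0(\hat\eta,\mathcal A)\to0$, otherwise. The answer is governed by a second boundary,
$$a_2(s)=\sqrt{2\log(ds)}-\sqrt{2\log s}.$$
If $s\to\infty$ and $a\le a_2(s)$, every robust selector has risk at least $(1-o(1))s$ under independence. If $a-a_1(s)\to\infty$ and $\liminf(a-a_2(s))>0$, a single robust selector achieves almost full recovery under independence. Since $a_2(s)>a_1(s)$ exactly when $s>d^{4/5}$, robustness leaves the recovery boundary unchanged up to this sparsity and no further.

Section 2 treats recovery under dependent noise. Section 3 gives nonasymptotic bounds for robust selectors. Section 4 derives the phase transition and the optimal exponent of the risk. Section 5 constructs jointly Gaussian noise that imitates independent observations with $s$ signals, and deduces lower bounds for the class $\mathcal G$ used in [6]. The theorems are proved in the Appendix.

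Several neighboring results should be mentioned. Gao and Stoev [9] studied exact recovery by thresholding under dependence. The false discovery rate can be controlled under arbitrary dependence at a logarithmic cost in the level [2]. That criterion charges at most 1 for a false cluster, so the boundary $a_2$ does not arise. Efron [8] and Sun and Stephens [14] described how correlation distorts the empirical distribution of null statistics, and Sun [13] discusses recent one-factor examples for the false discovery rate. We are not aware of earlier lower bounds for the problem considered here.

## 2. Nonasymptotic minimax bounds under dependence

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $Q=1-\Phi$. Following [6], set
$$t_*=\frac a2+\frac1a\log\Big(\frac ds-1\Big),\qquad s\Psi_+=(d-s)Q(t_*)+s\Phi(t_*-a).$$
For $s\le d/2$, it is shown in [6] that $s\Psi_+$ is the minimax risk among separable (coordinatewise) selectors. Under arbitrary dependence, the restriction to separable selectors can be dropped with no remainder term.

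**Theorem 2.1.** *For $a>0$ and $s\le d/2$,*
$$\inf_{\tilde\eta}R(\tilde\eta,\Theta_d^+(s,a),\mathcal A)=s\Psi_+,$$
*where the infimum is over all selectors. It is attained by $\hat\eta_j=I(X_j\ge t_*)$.*

The next bound is elementary. It shows that, already under $\mathcal G$, a data-driven threshold is essentially no better than a fixed one.

**Theorem 2.2.** *Let $a>0$, $s\le d$ and $u\in\mathbb R$. If $R_0(\tilde\eta,\mathcal G)\le dQ(u)/2$, then*
$$R(\tilde\eta,\Theta_d^+(s,a),\mathcal G)\ge s\Phi(u-a).$$

If $R_0(\tilde\eta,\mathcal G)$ is bounded, we may take $u=\sqrt{2\log d}-1$ for large $d$. Almost full recovery under $\mathcal G$ then requires $a-\sqrt{2\log d}\to\infty$. In this range the universal threshold $\sqrt{2\log d}$ already achieves it.

## 3. Robust selectors

From now on, recovery is required under independent noise only.

**Definition 3.1.** A sequence of selectors $\hat\eta$ is *robust* if $R_0(\hat\eta,\mathcal A)\to0$.

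This is a weak requirement. It holds for any selector that achieves almost full recovery on $\Theta_d^+(1,a)$ under $\mathcal A$ for some sequence $a$, however large.

**Theorem 3.1.** *Let $a>0$, $2\le s\le d$ and $b=\sqrt{2\log s}$. Every selector satisfies*
$$\frac1sR(\tilde\eta,\Theta_d^+(s,a),\mathcal I)\ge1-\frac1{b\sqrt{2\pi}}-R_0(\tilde\eta,\mathcal A)\Big(\frac1s+\frac{e^{ab+a^2/2}}d\Big).$$

Note that $e^{ab+a^2/2}\le d$ is equivalent to $a\le a_2(s)$. The bound has the following interpretation. The largest of $s$ independent signals of size $a$ is close to $a+b$. Pure noise reaches this level with probability at most $dQ(a+b)$, and wrongly accepting the cluster costs $s$ errors. At $a=a_2(s)$, the product $ds\,Q(a+b)$ equals 1 up to a logarithmic factor.

This suggests accepting a cluster only if it has the upper tail that independent signals would produce. Let $p_j=2Q(|X_j|)$, with order statistics $p_{(1)}\le\dots\le p_{(d)}$. For $\gamma\in(0,1]$, define
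$$K=\max\Big\{k\in\{0,\dots,d\}:\ p_{(\ell)}\le\frac{\gamma\ell^2}{dk}\ \text{ for all }\ell=1,\dots,k\Big\}.\tag{1}$$
Let $\hat\eta^\gamma$ select the indices of the $K$ smallest $p$-values, with ties broken by index. The condition at $\ell=k$ is that of the Benjamini–Hochberg procedure, and the condition at $\ell=1$ is the check on the maximum described above. The intermediate conditions prevent a few true signals from validating a large false cluster. As a result, the protection holds at every $\theta$.

**Theorem 3.2.** *For every $\theta\in\mathbb R^d$ with $m\ge0$ nonzero components and every noise law in $\mathcal A$,*
$$\mathbf E\sum_{j:\theta_j=0}\hat\eta_j^\gamma\le6\gamma(m+1)\log(ed).$$

For independent noise, a bound of this type for the Benjamini–Hochberg procedure appears in [3]. We next bound the number of missed signals. Write $\mathcal B(m,p)$ for a binomial variable, and put
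$$v_m=\sqrt{2\log\frac{32d}{\gamma m}},\qquad x_\ell=\sqrt{v_m^2+4\log(m/\ell)}.$$

**Theorem 3.3.** *Let the noise be independent, and let $\theta$ have $m\ge1$ nonzero components, each at least $a$ in absolute value. Then*
$$\mathbf E\sum_{j:\theta_j\ne0}(1-\hat\eta_j^\gamma)\le m\Phi(v_m-a)+\gamma+m\sum_{1\le\ell<m/4}\mathbf P\big(\mathcal B(m,Q(x_\ell-a))<\ell\big).\tag{2}$$

## 4. Asymptotic analysis. A second phase transition

Let $\hat\eta^{\rm ad}$ be the selector $\hat\eta^\gamma$ with $\gamma=(\log(ed))^{-2}$. It depends on neither $a$ nor $s$, and it is robust by Theorem 3.2.

**Theorem 4.1.**

(i) *If $a-a_1(s)\to\infty$ and $\liminf(a-a_2(s))>0$, then*
$$\frac1sR(\hat\eta^{\rm ad},\Theta_d(s,a),\mathcal I)\to0.$$

(ii) *If $s\to\infty$ and $a\le a_2(s)$, then every robust selector satisfies*
$$\liminf\frac1sR(\tilde\eta,\Theta_d^+(s,a),\mathcal I)\ge1.$$

Take $s=\lfloor d^{1-\beta}\rfloor$ and $a=\sqrt{2r\log d}$ with $0<\beta<1$. Combined with the necessary condition of [6], Theorem 4.1 places the transition for robust selectors at
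$$r^*(\beta)=\begin{cases}\big(\sqrt{2-\beta}-\sqrt{1-\beta}\big)^2,&0<\beta<1/5,\\ \beta,&1/5\le\beta<1.\end{cases}$$
As $\beta\to0$, the classical boundary $r=\beta$ tends to 0, whereas $r^*(\beta)\to3-2\sqrt2$.

Robustness can also affect the rate when it does not affect the boundary. For $0<\beta<r<1$, define
$$E(\beta,r)=\max\Big\{1-\frac{(\beta+r)^2}{4r},\ \min\Big(1-\beta,\frac{(1-r)^2}{4r}\Big)\Big\}.$$

**Theorem 4.2.** *Let $0<\beta<r<1$, $s=\lfloor d^{1-\beta}\rfloor$ and $a=\sqrt{2r\log d}$.*

(i) *The selector $\hat\eta_j=\hat\eta_j^{\rm ad}I(|X_j|\ge t_*)$ is robust, and $R(\hat\eta,\Theta_d(s,a),\mathcal I)\le d^{E(\beta,r)+o(1)}$.*

(ii) *Every robust selector satisfies $R(\tilde\eta,\Theta_d^+(s,a),\mathcal I)\ge d^{E(\beta,r)-o(1)}$.*

The selector in part (i) uses $a$ and $s$. The first term in $E$ is the exponent of $s\Psi_+$. Hence robustness changes the exponent exactly when $(1-r)^2+(\beta+r)^2>4r$, which requires $r<1/5$.

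**Remark 4.1.** One can add to $\hat\eta^{\rm ad}$ all indices with $|X_j|\ge\sqrt{2\log d}$, at the cost of $o(1)$ expected false positives. The resulting selector is robust and satisfies Theorem 4.1(i). It also achieves almost full recovery under $\mathcal A$ whenever $a-\sqrt{2\log d}\to\infty$, which is the best possible condition by Theorem 2.2.

## 5. Jointly Gaussian noise

The noise law in the proof of Theorem 3.1 is not jointly Gaussian. We now show that the obstruction is also present in $\mathcal G$. The difficulty is that conditioning on a common Gaussian factor reduces the variances. A cluster created by such a factor is therefore narrower than a cluster of true signals, and could be recognized. Both constructions below restore the missing spread with random loadings, defined by Brownian hitting times.

### 5.1. One common factor

**Theorem 5.1.** *Let $s\le d$, $z\ge2a>0$ and $J=\frac{z^2}4\big(1+2\log\frac z{2a}\big)$. Every selector satisfies*
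$$\frac1sR(\tilde\eta,\Theta_d^+(s,a),\mathcal I)\ge1-sQ(\sqrt J)-\frac{R_0(\tilde\eta,\mathcal G)}{sQ(z)}.$$

The proof uses the square-root boundaries studied by Breiman [4] and Shepp [12].

**Corollary 5.1.** *Let $s\to\infty$, and write $R=R(\tilde\eta,\Theta_d^+(s,a),\mathcal I)$.*

(i) *If $R_0(\tilde\eta,\mathcal G)=O(1)$ and $\limsup a/\sqrt{2\log s}<e^{-3/2}/2$, then $\liminf R/s\ge1$.*

(ii) *If $a=o(\sqrt{\log s})$ and $\limsup R/s<1$, then $R_0(\tilde\eta,\mathcal G)\ge s^{1-o(1)}$.*

*Proof.* Let $b=\sqrt{2\log s}$, and let $\varepsilon>0$ be small and fixed. Take $z=(1-\varepsilon)b$ in (i) and $z=\varepsilon b$ in (ii). In both cases $J\ge b^2$ for large $d$, so $sQ(\sqrt J)\to0$. In (i) we have $sQ(z)\to\infty$, and in (ii) we have $sQ(z)=s^{1-\varepsilon^2+o(1)}$. ∎

For example, take $s=\lfloor d/\log d\rfloor$ and $a=2\sqrt{\log\log d}$, for which almost full recovery is possible under independence. Every selector that achieves it selects $d^{1-o(1)}$ variables on average from some centered Gaussian vector with unit variances.

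### 5.2. A tree of factors

The second construction reaches the boundary $a_2$, at the cost of a small error in the imitation. For $\delta>0$, let $\mathcal I_\delta$ be the class of laws of vectors $\xi$ that can be coupled with $W\sim\mathcal N(0,I_d)$ so that $\|\xi-W\|_\infty\le\delta$ almost surely. Call a selector *monotone* if $|\tilde\eta(x)|$ is nondecreasing in each $x_j$.

**Theorem 5.2.** *Assume that $\sqrt d\le s\le d/2$, $\limsup(a-a_2(s))<0$ and $R_0(\tilde\eta,\mathcal G)=O(1)$.*

(i) *For every fixed $\delta>0$, we have $\liminf s^{-1}R(\tilde\eta,\Theta_d^+(s,a),\mathcal I_\delta)\ge1$.*

(ii) *If $\tilde\eta$ is monotone, the same holds with $\mathcal I$ in place of $\mathcal I_\delta$.*

The covariance in the proof is hierarchical, as in Derrida's generalized random energy model [7]. We analyze it by the spine change of measure of [11].

**Remark 5.1.** Both parts have matching upper bounds. With $p_j=Q(X_j)$, the selector (1) is monotone, and the proofs of Theorems 3.2, 3.3 and 4.1(i) apply unchanged on $\Theta_d^+(s,a)$. For $\mathcal I_\delta$, use $p_j=2Q((|X_j|-\delta)_+)$. Then $p_j\ge2Q(|W_j|)$ at null coordinates, and the same proofs apply with $a$ replaced by $a-2\delta$.

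One case is not settled here. If robustness is required only under $\mathcal G$, the noise in the recovery problem is exactly independent, and nonmonotone selectors are allowed, we do not determine the sharp constant for $s>d^{4/5}$. Corollary 5.1 and Theorem 4.1(i) show that the critical signal strength in this case is of order $\sqrt{\log d}$.

## Appendix

For $x,\omega>0$, we use the standard bounds
$$\frac{e^{-x^2/2}}{C(1+x)}\le Q(x)\le\min\Big(\frac{e^{-x^2/2}}2,\frac{\varphi(x)}x\Big),\qquad Q(x+\omega)\le e^{-\omega x}Q(x).\tag{3}$$
The letter $C$ denotes constants that do not depend on $d$. We write $B$ for a standard Brownian motion and $\mathbf 1_S$ for the indicator vector of a set $S$.

**Proof of Theorem 2.1.** If $\theta$ has $m\le s$ nonzero components, the risk of thresholding at $t_*$ is at most $(d-m)Q(t_*)+m\Phi(t_*-a)$. This is nondecreasing in $m$ because $t_*\ge a/2$. The upper bound follows, as in [6].

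For the lower bound, let $h(x)=\min\{s\varphi(x-a),(d-s)\varphi(x)\}$ and $\psi=\int h=s\Psi_+\in(0,s)$. Let $S$ be a uniform random set of size $s$. Independently, let $N\in\{\lfloor\psi\rfloor,\lfloor\psi\rfloor+1\}$ have mean $\psi$. Form a set $T$ by choosing uniformly $N$ elements of $S$ and $N$ elements of $S^c$. Given these sets, draw the $X_j$ independently with densities
$$\frac h\psi\ \text{ on }T,\qquad\frac{s\varphi(\cdot-a)-h}{s-\psi}\ \text{ on }S\setminus T,\qquad\frac{(d-s)\varphi-h}{d-s-\psi}\ \text{ on }S^c\setminus T.$$
Given $S$, an index belongs to $T$ with probability $\psi/s$ if it lies in $S$, and with probability $\psi/(d-s)$ otherwise. Hence the conditional law of $X-a\mathbf 1_S$ given $S$ belongs to $\mathcal A$. Given $(T,S\setminus T,X)$, the set $S\cap T$ is a uniformly distributed half of $T$. Every selector therefore errs at each index of $T$ with conditional probability $1/2$, so its average risk is at least $\mathbf EN=\psi$. ∎

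**Proof of Theorem 2.2.** Form $\lfloor d/s\rfloor$ disjoint blocks of size $s$. They cover at least $d/2$ indices. Give all indices of a block the same standard Gaussian error, independently across blocks and of the remaining coordinates. Let $\mathbf P_0$ correspond to $\theta=0$, and let $\mathbf P_S$ correspond to $\theta=a\mathbf 1_S$ for a block $S$. For $j\in S$ and $\lambda=e^{au-a^2/2}$, the Neyman–Pearson lemma gives
$$\mathbf P_S(\tilde\eta_j=0)+\lambda\mathbf P_0(\tilde\eta_j=1)\ge\Phi(u-a)+\lambda Q(u).$$
The average of $\mathbf P_0(\tilde\eta_j=1)$ over the covered indices is at most $Q(u)$. Hence, for some block $S$, the expected number of misses under $\mathbf P_S$ is at least $s\Phi(u-a)$. ∎

**Proof of Theorem 3.1.** Let $S$ be a uniform random set of size $s$, and let $Y=a\mathbf 1_S+W$ with $W\sim\mathcal N(0,I_d)$ independent of $S$. Put $\Omega=\{\max_{j\in S}W_j\le b\}$. The measure $\mu=\mathbf P(Y\in\cdot\,,\Omega)$ has total mass
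$$\pi_0\ge1-sQ(b)\ge1-\frac1{b\sqrt{2\pi}}.$$
Its one-dimensional marginals have a common density $f$, and
$$f(x)\le\varphi(x)+\frac sd\varphi(x-a)I(x\le a+b)\le\Lambda\varphi(x),\qquad\Lambda=1+\frac sde^{ab+a^2/2}.$$
Thus $g=(\varphi-f/\Lambda)/(1-\pi_0/\Lambda)$ is a probability density, and the law
$$\Lambda^{-1}\mu+(1-\pi_0/\Lambda)\,g^{\otimes d}$$
belongs to $\mathcal A$. Since $|\tilde\eta|\ge s-|\tilde\eta-\mathbf 1_S|$, we obtain
$$\Lambda R_0(\tilde\eta,\mathcal A)\ge\mathbf E\big[|\tilde\eta(Y)|I(\Omega)\big]\ge s\pi_0-R(\tilde\eta,\Theta_d^+(s,a),\mathcal I).$$
Dividing by $s$ gives the result. ∎

**Proof of Theorem 3.2.** If $K\le2m$, every selected index has $p_j\le\gamma K/d\le2\gamma m/d$. The null $p$-values are uniform, so this event contributes at most $2\gamma m$ to the expectation.

If $K\ge2m+1$, apply (1) with $\ell=2m+1$, and put $c=\gamma(2m+1)^2/d$. At least $m+1$ null indices satisfy $p_j\le c/K$. Hence, on this event,
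$$(m+1)K\le\sum_{j:\theta_j=0}\min(d,c/p_j)\,I(p_j\le c).$$
Each summand has expectation at most $\int_0^c\min(d,c/p)\,dp=c\log(ed)$. The contribution of this event is therefore at most
$$\frac{dc\log(ed)}{m+1}\le4\gamma(m+1)\log(ed).$$
Adding the two contributions proves the theorem. ∎

**Proof of Theorem 3.3.** For $\theta_j\ne0$, we have $|X_j|\ge a+W_j$, where the variables $W_j={\rm sign}(\theta_j)\xi_j$ are independent and standard Gaussian. Let $\Omega$ be the event that, for each $1\le\ell<m/4$, at least $\ell$ of them satisfy $a+W_j\ge x_\ell$. The sum in (2) bounds $\mathbf P(\Omega^c)$. On $\Omega$, by (3),
$$p_{(\ell)}\le e^{-x_\ell^2/2}\le\frac{\gamma\ell^2}{2dm}\qquad\text{for }\ell<m/4.$$

Let $N$ be the number of indices with $p_j\le\gamma m/(32d)$. For $m/4\le\ell\le N$, we also have
$$p_{(\ell)}\le\frac{\gamma m}{32d}\le\frac{\gamma\ell^2}{2dm}.$$
Thus, on $\Omega\cap\{N\le2m\}$, the value $k=N$ satisfies the conditions in (1). On this event, all indices with $|X_j|\ge v_m$ are selected, so it contributes at most $m\Phi(v_m-a)$ to the expected number of misses.

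Finally, $N>2m$ requires $m+1$ null $p$-values to be at most $\gamma m/(32d)$. Therefore
$$m\mathbf P(N>2m)\le m\binom d{m+1}\Big(\frac{\gamma m}{32d}\Big)^{m+1}\le m\Big(\frac{e\gamma}{32}\Big)^{m+1}\le\gamma.$$
This proves (2). ∎

**Proof of Theorem 4.1.** Part (ii) is immediate from Theorem 3.1.

For part (i), we first record two bounds that will be used again. Put $w_\ell=\sqrt{2\log(m/\ell)}$ and $\mu_\ell=mQ(x_\ell-a)$. The function $w\mapsto\sqrt{v_m^2+2w^2}-w$ is convex, so its maximum on $[0,\sqrt{2\log m}]$ is attained at an endpoint. Since $\log(1/\gamma)=O(\log\log d)$, this gives
$$x_\ell\le w_\ell+\max\{v_m,\ a_2(m)+o(1)\},\tag{4}$$
uniformly in $m$ and $\ell$. Next, by the Chernoff bound,
$$\mathbf P\big(\mathcal B(m,Q(x_\ell-a))<\ell\big)\le e^{-\mu_\ell/8}\qquad\text{if }\mu_\ell\ge2\ell.\tag{5}$$

By Theorem 3.2, the expected number of false positives is $o(s)$, uniformly over the class. Take any sequence of vectors in $\Theta_d(s,a)$, with support sizes $m$. We must show that the expected number of misses is $o(s)$, and we may argue along subsequences. The claim is trivial if $m/s\to0$, so assume that $m\ge\varepsilon s$ for a fixed $\varepsilon>0$.

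Then $v_m^2\le a_1(s)^2+O(\log\log d)$. For large $d$, we also have $a\ge a_2(s)\ge(2-\sqrt2)\sqrt{\log d}$, because $a_2$ is decreasing. Therefore
$$a-v_m=\frac{a^2-v_m^2}{a+v_m}\ge\frac{a(a-a_1(s))-O(\log\log d)}{2a}\to\infty.$$
It remains to show that the sum in (2) tends to 0. If $s$ is bounded, the sum has boundedly many terms and $x_\ell-a\to-\infty$, so this is clear.

Let $s\to\infty$. Then $a_2(m)\le a_2(s)+o(1)$, and (4) gives $x_\ell-a\le w_\ell-\delta$ for some fixed $\delta>0$ and all large $d$. Hence
$$\mu_\ell\ge\ell\,e^{w_\ell^2/2}Q(w_\ell-\delta).$$
By (3), $e^{w^2/2}Q(w-\delta)\to\infty$ as $w\to\infty$. Thus $\mu_\ell\to\infty$ for each fixed $\ell$, and there is a constant $w_0$ such that $\mu_\ell\ge2\ell$ whenever $w_\ell\ge w_0$. If $w_\ell<w_0$, then $x_\ell\le v_m+\sqrt2w_0\le a$ for large $d$, so $\mu_\ell\ge m/2\ge2\ell$. By (5), each term of the sum tends to 0 and is at most $e^{-\ell/4}$. Dominated convergence completes the proof. ∎

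**Proof of Theorem 4.2.** Write $E=E(\beta,r)$. We have $t_*^2=2\big((\beta+r)^2/(4r)+o(1)\big)\log d$. By (3), both $dQ(t_*)$ and $s\Phi(t_*-a)$ equal $d^{1-(\beta+r)^2/(4r)+o(1)}$. Moreover,
$$a_2(d^\nu)=\big(\sqrt{1+\nu}-\sqrt\nu\big)\sqrt{2\log d}\tag{6}$$
is strictly decreasing in $\nu$ and equals $a$ at $\nu=(1-r)^2/(4r)$.

(i) The selector is robust because $\hat\eta\le\hat\eta^{\rm ad}$ coordinatewise. Its risk is at most $2dQ(t_*)+s\Phi(t_*-a)$ plus the expected number of misses of $\hat\eta^{\rm ad}$. Fix $\varepsilon>0$. If the support size satisfies $m\le d^{E+\varepsilon}$, there are at most $d^{E+\varepsilon}$ misses.

Suppose that $d^{E+\varepsilon}<m\le s$. Then $E<1-\beta$, and hence $E\ge(1-r)^2/(4r)$. For large $d$, we have $v_m\le t_*$, so the first term in (2) is at most $s\Phi(t_*-a)$. By (4), (6) and the inequality $r>\beta$, there is a constant $c>0$ such that $x_\ell-a\le w_\ell-\Delta$, where $\Delta=c\sqrt{\log d}$.

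If $w_\ell\le\Delta$, then $\mu_\ell\ge m/2$. Otherwise, (3) gives $\mu_\ell\ge\ell e^{\Delta^2/2}/(C(1+w_\ell))$. In both cases, $\mu_\ell\ge\max(2\ell,d^{c'})$ for some $c'>0$ and all large $d$. By (5), the last term in (2) is $o(1)$. Since $\varepsilon$ is arbitrary, (i) follows.

(ii) Theorem 2.2 of [6], with $s'=s/2$, states that every selector satisfies
$$R(\tilde\eta,\Theta_d^+(s,a),\mathcal I)\ge s\Psi_+/2-2se^{-s/8}.$$
This gives the first term of $E$. For the second, let $\nu=\min(1-\beta,(1-r)^2/(4r))$ and $m=\lfloor d^\nu\rfloor$. Then $m\le s$, and $a\le a_2(m)$ by (6). Apply Theorem 4.1(ii) to the subclass $\Theta_d^+(m,a)$. ∎

**Proof of Theorem 5.1.** For $x,y>0$, let $T_y(x)=\inf\{t>0:x+B_t\le y\sqrt t\}$. This time is finite, and by scaling it has the law of $x^2T_y(1)$. Put $\lambda=\sqrt{\min(T_z(a),1)}$ and $\varepsilon=\mathbf P(T_z(a)>1)$. Let $\zeta$ be an independent standard Gaussian variable.

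*Step 1.* We claim that, for every $y\ge z$, there is a random variable $\vartheta\ge a$, independent of $\zeta$, such that the laws of
$$\lambda y+\sqrt{1-\lambda^2}\,\zeta\qquad\text{and}\qquad\vartheta+\zeta\tag{7}$$
are within $\varepsilon$ in total variation.

Let $T=T_y(a)$, so that $T\le T_z(a)$. By the strong Markov property and scaling, the process $u\mapsto(a+B_{uT})/\sqrt T$, $u\ge1$, is a Brownian motion started from $y$ at time 1 and independent of $T$. Let $U\ge1$ be the first time it meets $z\sqrt u$. Then $T_z(a)=UT$.

Now take $\vartheta$ with the law of $a\sqrt U$, independent of $B$. By scaling, $T'=T_y(\vartheta)$ has the same law as $T_z(a)$. On $\{T'\le1\}$,
$$\vartheta+B_1=y\sqrt{T'}+(B_1-B_{T'}),$$
and the last term is $\mathcal N(0,1-T')$ given $T'$. This proves the claim.

*Step 2.* We show that $\varepsilon\le Q(\sqrt J)$. Let $t_0=4a^2/z^2$. Define $g(t)=z^2t/(4a)$ on $[0,t_0]$ and $g(t)=z\sqrt t-a$ on $[t_0,1]$. The function $g$ is increasing, concave and continuously differentiable, and $\int_0^1g'(t)^2dt=J$. On $\{T_z(a)>1\}$, we have $B\ge g$ on $[t_0,1]$. On this event, integration by parts gives
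$$\int_0^1g'\,dB=g'(1)B_1-\int_{t_0}^1g''B\,dt\ \ge\ g'(1)g(1)-\int_{t_0}^1g''g\,dt=J.$$
The left side has the law $\mathcal N(0,J)$, and the bound follows.

*Step 3.* Let $\lambda_1,\dots,\lambda_s$ be independent copies of $\lambda$, and put $\lambda_j=0$ for $j>s$. Define
$$X_j=\lambda_jZ+\sqrt{1-\lambda_j^2}\,\zeta_j,$$
where $Z,\zeta_1,\dots,\zeta_d$ are independent standard Gaussian variables, independent of the loadings. Given the loadings, the law of $X$ is in $\mathcal G$. Hence $\mathbf E|\tilde\eta(X)|\le R_0(\tilde\eta,\mathcal G)$.

Given $Z=y\ge z$, the coordinates are independent. By (7), their joint law is within $s\varepsilon$ in total variation of a mixture of laws $\mathcal N(\theta,I_d)$, where $\theta\in\Theta_d^+(s,a)$ has support $\{1,\dots,s\}$. The statistic $\sum_{j\le s}\tilde\eta_j$ takes values in $[0,s]$, so
$$R_0(\tilde\eta,\mathcal G)\ge Q(z)\big(s-R(\tilde\eta,\Theta_d^+(s,a),\mathcal I)-s^2\varepsilon\big).$$
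Together with Step 2, this proves the theorem. ∎

The proof of Theorem 5.2 uses the following lemma, which is proved at the end.

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be independent standard Gaussian variables, with $n\to\infty$. Let $V_1,\dots,V_m$ be further variables, with $m$ random and the dependence arbitrary. Suppose that*
$$\mathbf E\,\#\{i:|V_i|\ge y\}\le n\min(\varepsilon,\Lambda Q(y))\qquad\text{for all }y\ge0,$$
*where $\varepsilon\to0$, $\Lambda\ge1$ and $\log\Lambda=o(\sqrt{\log(1/\varepsilon)})$. Given these variables, draw $n+m$ new independent standard Gaussian variables. Then the maximal distance between their order statistics and those of the pooled sample $(Y,V)$ tends to 0 in probability.*

**Proof of Theorem 5.2.** The classes shrink as $a$ increases, so we may assume that $a=a_2(s)-c$ for a fixed $c>0$. Take $d$ large, and set
$$b=\sqrt{2\log s},\qquad z=a+b=\sqrt{2\log(ds)}-c,\qquad\rho=\min(c/4,\delta/2),$$
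$$\kappa=e^{-(\log d)^{1/3}},\qquad n=\lfloor(1-\sqrt\kappa)s\rfloor,\qquad H=\max(1,\lfloor\kappa d/s\rfloor).$$

*Step 1: construction of the noise.* The function
$$h(t)=\mathbf P(a+B_t>zt)=Q\big((zt-a)/\sqrt t\big)$$
decreases from $1/2$ to $Q(b)$ on $[a/z,1]$. Let $L$ be the largest integer with $\kappa2^{-L}>Q(b)$. Then $2^L\ge\kappa s$ and $L=O(\log d)$. Define $a/z<t_1<\dots<t_L<1$ by $h(t_i)=\kappa2^{-i}$.

A *tree* is a branching Brownian motion on $[0,1]$ that starts with one particle at 0, and in which every particle splits in two at each time $t_i$. Thus $2^i$ particles are alive during $(t_i,t_{i+1}]$, where $t_0=0$ and $t_{L+1}=1$. Take $H$ independent trees. Independently of them, take independent copies $T_1,\dots,T_n$ of
$$T=\min\big(1,\inf\{t:a+B_t\le zt\}\big).$$
Note that $\mathbf P(T>t_i)\le h(t_i)$ and $\mathbf P(T=1)\le Q(b)$.

For each tree, each $k\le n$ and each particle alive at time $T_k$, create the variable
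$$(\text{position of the particle at time }T_k)+\sqrt{1-T_k}\,\zeta,\tag{8}$$
using a new standard Gaussian $\zeta$ each time. Given $(T_k)$, these variables are jointly Gaussian and centered, with unit variances.

All trees yield the same number $D\ge n$ of variables, and
$$\mathbf E(D-n)\le n\sum_{i=1}^L2^ih(t_i)=n\kappa L.\tag{9}$$
Hence $\mathbf P(D>s)\le L\sqrt\kappa\to0$. If $D\le s$, then $HD\le Hs\le d/2$. In this case, add $d-HD$ independent standard Gaussian variables, and let $X$ be a uniform random permutation of the whole collection. If $D>s$, let $X$ be an independent $\mathcal N(0,I_d)$ vector. The law of $X$ is a mixture of laws in $\mathcal G$, so $\mathbf E|\tilde\eta(X)|=O(1)$.

*Step 2: change of measure.* The trees contain $M=H2^L\ge\kappa^2d/2$ paths from time 0 to time 1. Call a path *good* if it stays within $\rho$ of the line $t\mapsto zt$. By the Cameron–Martin formula, a given path is good with probability
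$$q\ge e^{-z^2/2-\rho z}\,\mathbf P\big(\max_{t\le1}|B_t|\le\rho\big).$$
Let $N$ be the number of good paths, and define $d\mathbf P^*=N(Mq)^{-1}d\mathbf P$. To generate $\mathbf P^*$, choose one path uniformly (the *spine*) and condition it to be good. All other increments and variables keep their laws.

There are $2^{L-i}$ paths that leave the spine at time $t_i$. Such a path is good only if its increment over $[t_i,1]$ is at least $z(1-t_i)-2\rho$. By the Chernoff bound, this has probability at most $e^{-z^2(1-t_i)/2+2\rho z}$. For $0<t\le1$, we have $(zt-a)^2/t\ge b^2-z^2(1-t)$. Therefore, by (3),
$$2^{L-i}\le h(t_i)/Q(b)\le Cb\,e^{z^2(1-t_i)/2}.$$
The other trees contain at most $Mq$ good paths on average. Consequently,
$$\mathbf E^*N\le Mq+CLb\,e^{2\rho z}.$$

Put $N_0=(\log d)\mathbf E^*N$, so that $\mathbf P^*(N>N_0)\to0$. Since $ds\ge e^{z^2/2+cz}$ and $z\ge\sqrt{\log d}$, for large $d$ we have
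$$\frac{N_0}{sMq}\le\frac{\log d}s+C(\log d)^3\kappa^{-2}e^{(3\rho-c)z}\le e^{-cz/5}.$$
It follows that
$$\mathbf E^*\big[|\tilde\eta(X)|I(N\le N_0)\big]\le\frac{N_0}{Mq}\,\mathbf E|\tilde\eta(X)|\le Cse^{-cz/5}.\tag{10}$$

*Step 3: the sample under $\mathbf P^*$.* The $n$ variables (8) attached to the spine are within $\rho$ of $zT_k+\sqrt{1-T_k}\,\zeta_k$. By the strong Markov property, these last quantities can be coupled to equal $a+Y_k$ whenever $T_k<1$, where the $Y_k$ are independent and standard Gaussian. All $T_k$ are less than 1 with probability at least $1-sQ(b)$, which tends to 1.

Now consider a variable attached to a particle that left the spine at time $t_i$. It is within $\rho$ of $a+V$, where $V$ has the law $\mathcal N(zt_i-a,1-t_i)$ given $(T_k)$. The expected number of such variables is at most
$$n\sum_{i'=i}^L2^{i'-i}h(t_{i'})\le nLh(t_i).$$
For $y\ge0$, independence of Brownian increments gives
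$$h(t_i)\,\mathbf P^*(V\ge y)=\mathbf P\big(B_{t_i}>zt_i-a,\ \ zt_i-a+B_1-B_{t_i}\ge y\big)\le Q(y).$$
Also, $\mathbf P^*(V\le-y)\le Q(y)$, because $zt_i>a$. Summing over $i$ and using (9), we get
$$\mathbf E^*\#\{V:|V|\ge y\}\le n\min\big(\kappa L,\ 2L^2Q(y)\big).$$
Lemma A.1 applies. After sorting, the $D$ variables of the spine's tree are thus within $\rho+o_P(1)$ of a sorted independent $\mathcal N(a,1)$ sample of size $D$.

On $\{D\le s\}$, the remaining variables include $d-Hs\ge d/2$ independent standard Gaussian ones. There are $Hs-D\le\kappa d+\sqrt\kappa s+1$ others, each standard Gaussian given $(T_k)$. Lemma A.1 applies to this collection with $\varepsilon=C\sqrt\kappa$ and $\Lambda=1$. After sorting, it is within $o_P(1)$ of a sorted independent $\mathcal N(0,1)$ sample of size $d-D$.

*Step 4: proof of (i).* On $\{D\le s\}$, realize the uniform permutation as follows. Draw a uniform set $S$ of size $D$, and draw $W\sim\mathcal N(0,I_d)$ independently of everything else. Place the variables of the spine's tree on $S$, in the same relative order as $(W_j)_{j\in S}$. Place the other variables on $S^c$ in the same way. By Steps 1–3, the event
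$$\Omega=\{D\le s,\ N\le N_0,\ \|X-a\mathbf 1_S-W\|_\infty\le\delta\}$$
satisfies $\mathbf P^*(\Omega)\to1$.

On $\{D\le s\}$, put $X'=X$ if $\Omega$ occurs, and $X'=a\mathbf 1_S+W$ otherwise. Given $S$, the law of $X'-a\mathbf 1_S$ belongs to $\mathcal I_\delta$. Since $|S|\ge n$, inequality (10) yields
$$R(\tilde\eta,\Theta_d^+(s,a),\mathcal I_\delta)\ge\mathbf E^*\big[(n-|\tilde\eta(X)|)I(\Omega)\big]\ge(1-o(1))s.$$

*Step 5: proof of (ii).* Carry out the construction with $\delta=c/30$. Intersect $\Omega$ with the event $\{\max_jX_j\le2z\}$. Its probability still tends to 1, because $\max_jW_j\le\sqrt{2\log d}$ with probability tending to 1.

Let $Z$ be a new standard Gaussian variable, and put
$$X_j''=\sqrt{1-\delta/z}\,X_j+\sqrt{\delta/z}\,Z.$$
Under $\mathbf P$, the law of $X''$ is again a mixture of laws in $\mathcal G$, so (10) holds for $X''$. On $\Omega\cap\{Z\ge3\sqrt{\delta z}\}$, we have
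$$X_j''\ge X_j+\delta\ge aI(j\in S)+W_j\qquad\text{for all }j.$$
For large $d$, $Q(3\sqrt{\delta z})\ge e^{-5\delta z}$. Monotonicity therefore gives
$$\mathbf E^*\big[|\tilde\eta(a\mathbf 1_S+W)|I(\Omega)\big]\le Cse^{5\delta z-cz/5}=o(s).$$
As in Step 4, it follows that $R(\tilde\eta,\Theta_d^+(s,a),\mathcal I)\ge(1-o(1))s$. ∎

**Proof of Lemma A.1.** Let $n'=n+m$, and let $F(y)$ be the fraction of the pooled sample that lies in $[y,\infty)$. The assumption at $y=0$ gives $m/n\to0$ in probability. Fix $\omega>0$. We claim that, with probability tending to 1, for all $y\in\omega\mathbb Z$ with $y\ge-3\omega$,
$$F(y)\le Q(y-\omega),\qquad\text{and}\qquad F(y)\ge Q(y+\omega)\ \text{ if }\ Q(y+\omega)\ge\frac1{2n}.\tag{11}$$
For each fixed $y$, this follows from the law of large numbers. It therefore suffices to control the grid points $y\ge y_0$, where $y_0$ is a large constant.

Define $y_1$ by $Q(y_1)=\varepsilon$. By Markov's inequality and (3), the first inequality in (11) fails at $y$ with probability at most $(2+\Lambda I(y>y_1))e^{-\omega(y-\omega)}$. The sum of these bounds over $y\ge y_0$ is at most $C(e^{-\omega y_0}+\Lambda e^{-\omega y_1})$. The last term tends to 0, since $y_1\sim\sqrt{2\log(1/\varepsilon)}$.

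For the second inequality, take $y_0$ with $e^{\omega y_0}\ge4$. On $\{n'\le2n\}$, a failure at $y$ implies that
$$\#\{k:Y_k\ge y\}<2nQ(y+\omega)\le nQ(y)/2.$$
By Chebyshev's inequality and (3), this has probability at most $4/(nQ(y))\le8e^{-\omega y}$. Summing over the grid and letting $y_0\to\infty$ proves the claim.

Let $k\le\lceil n'/2\rceil$ and $u_k=Q^{-1}(k/n')$. Apply (11) at the grid points in $(u_k+\omega,u_k+2\omega]$ and $(u_k-2\omega,u_k-\omega]$. It shows that, on $\{n'\le2n\}$, the $k$th largest value lies within $2\omega$ of $u_k$. By symmetry, with probability tending to 1, the $k$th smallest value lies within $2\omega$ of $-u_k$ for all such $k$. Conditionally on $n'$, the same argument applies to the new sample. The two sorted samples are therefore within $4\omega$ of each other with probability tending to 1, and $\omega$ is arbitrary. ∎
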